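\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sn}[1]{|#1|}
\newcommand{\met}[1]{|#1|_{\mathrm{met}}}
\newcommand{\kcol}{k_{\mathrm{col}}}
\newcommand{\done}{\hspace*{\fill}~\QED}
\DeclareMathOperator{\coe}{coe}

\title{\LARGE \bf
On the Number of Stochastic Matrices Needed for\\ Contraction in a Consensus Seminorm
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A compact set of $n\times n$ stochastic matrices is called convergent if all infinite left products of its members tend to rank one matrices. Ofir and Morse showed that, given such a set and a submultiplicative consensus seminorm, all products of some length~$k$ are contractions, and asked whether~$k$ can be bounded in terms of~$n$. This paper determines the best bound for every such seminorm and every $n\ge2$. If some stochastic matrix has seminorm greater than one, there is no bound. Otherwise the best bound is exactly $(3^n-2^{n+1}+1)/2$, the number found by Paz for the coefficient of ergodicity. Thus no seminorm improves on that coefficient in the worst case, and none with a finite bound does worse. On an individual set the choice does matter: sets are constructed on which two seminorms with a finite bound require lengths differing by order $(7/5^{5/7})^n/n$, and this order is shown to be the largest possible. It is also shown that for $n\ge70$ every product of Paz's length from a convergent set has a positive column, which removes a factor $n-1$ from a bound of Blondel and Olshevsky.
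\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

The speed of a linear consensus algorithm is governed by long products of $n\times n$ stochastic matrices. A set of such matrices is \emph{convergent} if $S_t\cdots S_1$ tends to a rank one matrix whenever $S_1,S_2,\dots$ are drawn from a compact subset of it. A natural way to bound the rate of convergence is to find a submultiplicative consensus seminorm\footnote{The definition is recalled in Section~\ref{sec:prelim}.} in which every member of the set is a \emph{contraction}, that is, has value less than one. Ofir and Morse~\cite{OM} proved that several important convergent sets admit no such seminorm. They also proved that passing to products repairs this: for every compact convergent set~$\cC$ and every submultiplicative consensus seminorm~$\sn{\cdot}$, there is a $k\ge1$ such that all products of~$k$ members of~$\cC$ are contractions. Write $k(\cC,\sn{\cdot})$ for the least such~$k$, and let
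\begin{equation*}
 k^*(\sn{\cdot})\dfb\sup_{\cC}k(\cC,\sn{\cdot}),
\end{equation*}
where $\cC$ ranges over the compact convergent sets of $n\times n$ stochastic matrices. The closing question of~\cite{OM} is whether $k^*$ is finite for every seminorm. One would also like to know how small a good choice of seminorm can make~$k^*$, and how large a finite value can be.

The answer is classical for the coefficient of ergodicity
\begin{equation*}
 \coe(M)\dfb\tfrac12\max_{i,j}\sum_{s}|m_{is}-m_{js}|.
\end{equation*}
Its stochastic contractions are the \emph{scrambling} matrices, those in which every two rows have positive entries in a common column. Sharpening a theorem of Wolfowitz~\cite{Wolfowitz}, Paz~\cite{Paz65,Paz71} showed that $k^*(\coe)$ equals
\begin{equation*}
 p_n\dfb\tfrac12(3^n-2^{n+1}+1).
\end{equation*}
His argument follows two rows of a product until their supports meet. It does not carry over to other seminorms, in which a scrambling matrix may fail to be a contraction~\cite{OLMA}. The closest earlier result that treats all rows together appears to be that of Blondel and Olshevsky~\cite[Corollary~2.10]{BO}, who applied Paz's bound $n-1$ times to show that products of length $(n-1)p_n$ have a positive column.

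Call a seminorm \emph{nonexpansive} if $\sn{S}\le1$ for every stochastic matrix~$S$. The main result is that $k^*$ takes only two values.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and let $\sn{\cdot}$ be a submultiplicative consensus seminorm. Then
\begin{equation*}
 k^*(\sn{\cdot})=\begin{cases}p_n&\text{if $\sn{\cdot}$ is nonexpansive,}\\ \infty&\text{otherwise.}\end{cases}
\end{equation*}
\end{theorem}
\vspace{0.5em}

The infinite case comes from a simple example, and the lower bound~$p_n$ from combining Paz's example with an argument of~\cite{OM}. Most of the work lies in showing that every nonexpansive seminorm meets this lower bound exactly. The same method shows that, for $n\ge70$, every product of $p_n$ matrices from a convergent set has a positive column (Theorem~\ref{thm:column}). This length is optimal.

Theorem~\ref{thm:main} might suggest that contraction always follows soon after scrambling. The second contribution is a construction showing that the delay can be exponential, together with a matching upper bound (Theorem~\ref{thm:delay}). Over all nonexpansive seminorms and compact convergent sets, the largest value of $k(\cC,\sn{\cdot})-k(\cC,\coe)$ has order $(7/5^{5/7})^n/n$, where $7/5^{5/7}\approx2.217$. The largest delay before a positive column appears has order $(2\sqrt2)^n/n$.

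%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consensus seminorms and row supports}\label{sec:prelim}

This section reduces the problem to one about zero patterns. Throughout, $n\ge2$, $\bn=\{1,\dots,n\}$, and $\#X$ is the cardinality of~$X$. Inclusions need not be strict. For a probability vector~$\pi$, write $\pi(X)=\sum_{i\in X}\pi_i$.

A \emph{consensus seminorm} is a seminorm on the space of real $n\times n$ matrices with equal row sums which vanishes precisely on the matrices $\one c$, $c\in\R^{1\times n}$. In particular $\sn{M+\one c}=\sn{M}$. It is \emph{submultiplicative} if $\sn{M_1M_2}\le\sn{M_1}\sn{M_2}$. From now on ``seminorm'' means submultiplicative consensus seminorm.

A compact set of stochastic matrices which are contractions in one seminorm is convergent~\cite[Theorem~2]{OLMA}. Applying this to $\coe$ and to blocks of factors shows that a finite set is convergent if all its products of some fixed length are scrambling. Since $\coe$ is nonexpansive, a product of stochastic matrices with a scrambling factor is scrambling.

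A second nonexpansive seminorm is the metric seminorm
\begin{equation*}
 \met{M}\dfb\min_{c\in\R^{1\times n}}\|M-\one c\|_\infty,
\end{equation*}
where $\|\cdot\|_\infty$ is the largest absolute row sum. It is shown in~\cite{OLMA} to be submultiplicative and, in general, different from~$\coe$.

Call a stochastic matrix $S$ \emph{balanced} if there is a probability vector~$\pi$, called a \emph{witness}, such that
\begin{equation*}
 \pi(\{i:s_{ij}>0\})\le\tfrac12,\qquad j\in\bn.
\end{equation*}
Part (a) of the next lemma is the argument of~\cite[Theorem~3]{OM}, which rests on an observation of Hajnal~\cite{Hajnal}. For the metric seminorm, parts (b) and (c) are the dual form of~\cite[Proposition~3]{OLMA}.

\begin{lemma}\label{lem:pattern}
Let $S$ be stochastic and $\sn{\cdot}$ nonexpansive.

(a) If $S$ is not scrambling, then $\sn{S}=1$.

(b) If $S$ is not balanced, then $\sn{S}<1$.

(c) If $S$ is balanced, then $\met{S}=1$.
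\end{lemma}

\begin{proof}
Let $R_i$ be the support of row $i$ of~$S$, and let $e_i$ be the $i$th unit column vector.

(a) Suppose $R_i\cap R_j=\emptyset$. Take a stochastic $Y$ whose rows indexed by $R_i$ equal $e_i'$ and whose rows indexed by $R_j$ equal~$e_j'$. Rows $i$ and $j$ of every power of $SY$ are $e_i'$ and~$e_j'$. Thus $\{SY\}$ is not convergent, and $1\le\sn{SY}\le\sn{S}$.

(b) By the minimax theorem there is a probability row vector $y$ with $y(R_i)>\frac12$ for all~$i$. Let $\varepsilon$ be the least positive entry of~$S$ and put $M=S-\varepsilon\one y$. Its row sums equal $\sigma=1-\varepsilon$, and its absolute row sums are
\begin{equation*}
 a_i=1-\varepsilon(2y(R_i)-1)<1.
\end{equation*}
Let $\lambda=\max_ia_i$. Add $(\lambda-a_i)/2$ to the $i$th diagonal entry of both the positive part and the negative part of~$M$. This gives $M=M_+-M_-$, where $M_\pm$ is nonnegative with all row sums equal to $(\lambda\pm\sigma)/2$. Hence $\sn{S}=\sn{M}\le\sn{M_+}+\sn{M_-}\le\lambda<1$.

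(c) Let $\pi$ be a witness and $w_j=\pi(\{i:s_{ij}>0\})$. Then for every~$c$,
\begin{equation*}
 \sum_{i,j}\pi_i|s_{ij}-c_j|\ge1+\sum_j(1-2w_j)|c_j|\ge1,
\end{equation*}
so $\|S-\one c\|_\infty\ge1$.
\end{proof}

It is convenient to number the factors of a finite product from left to right. Fix $S_1,\dots,S_\ell$ in a convergent set. For a \emph{time} $t\in\{0,\dots,\ell\}$, let $R_i(t)$ be the support of row $i$ of $S_1\cdots S_t$, with $R_i(0)=\{i\}$. For $X\subset\bn$, put
\begin{equation*}
 XS\dfb\{j:s_{ij}>0\text{ for some }i\in X\}.
\end{equation*}
Then $R_i(t+1)=R_i(t)S_{t+1}$, and $XS$ is nonempty when $X$ is.

For $m\ge2$, an \emph{$m$-track} on an interval of times consists of pairwise disjoint nonempty sets $X_1(t),\dots,X_m(t)\subset\bn$, given for each $t$ in the interval, such that
\begin{equation*}
 X_i(t)S_{t+1}\subset X_i(t+1)
\end{equation*}
whenever $t$ and $t+1$ both lie in it. The \emph{duration} of the track is the number of times in the interval. Let $b_m$ be the largest duration of an $m$-track, over all products from all convergent sets in dimension~$n$, with $b_m=0$ for $m>n$. Omitting or uniting some of the sets of a track gives another track, so $b_{m+1}\le b_m$.

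By a \emph{pair} we mean an unordered pair $\{X,Y\}$ of disjoint nonempty subsets of~$\bn$. Its \emph{size} is $\#X+\#Y$. The number of pairs of size~$s$ is
\begin{equation*}
 N_s\dfb\binom ns(2^{s-1}-1),\qquad 2\le s\le n,
\end{equation*}
and $\sum_sN_s=p_n$. Put $W_n\dfb\max_sN_s$. This number also arises in~\cite{CHJ}, as the longest period that has to be tested to decide whether a set is convergent. Part (a) below is Paz's argument; see also~\cite[Theorem~2.2]{BO}.

\begin{lemma}\label{lem:pairs}
(a) A $2$-track never visits the same pair twice. In particular its duration is at most~$p_n$.

(b) If two $2$-tracks are defined on the same interval, and the first has strictly smaller size than the second at every time, then their duration is at most $p_n-W_n$.
\end{lemma}

\begin{proof}
(a) If $\{X,Y\}$ occurs at times $s<t$, then $M=S_{s+1}\cdots S_t$ satisfies $XM^2\subset X$ and $YM^2\subset Y$. No even power of $M$ is then scrambling, contrary to convergence.

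(b) Choose $h$ with $N_h=W_n$. At every time, the first track has size less than~$h$ or the second has size greater than~$h$. By (a), the duration is at most $\sum_{s<h}N_s+\sum_{s>h}N_s$.
\end{proof}

Tracks with three or more sets are much shorter. Define
\begin{equation*}
 \gamma_m\dfb(m+1)(m-1)^{-(m-1)/(m+1)},
\end{equation*}
so that $\gamma_3=2\sqrt2$ and $\gamma_6=7/5^{5/7}$. The following estimates are proved in the appendix.

\begin{lemma}\label{lem:tracks}
(a) $\sum_{m\ge4}b_m\le W_n$ for every $n\ge2$.

(b) $2\sum_{m\ge3}b_m\le W_n$ for every $n\ge70$.

(c) $\sum_{j\ge m}b_j=O(\gamma_m^n/n)$ for $m\in\{3,6\}$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Contraction within Paz's bound}

Theorem~\ref{thm:main} will be deduced from the following bound for the products that Paz's argument leaves untreated.

\begin{theorem}\label{thm:balanced}
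If a product of $\ell$ matrices from a convergent set is both scrambling and balanced, then
\begin{equation*}
 \ell+1\le p_n-W_n+\sum_{m\ge4}b_m .
\end{equation*}
\end{theorem}
\vspace{0.5em}

\textit{Proof of Theorem~\ref{thm:main}:}
Suppose first that $\sn{S}>1$ for some stochastic~$S$. Given $k$, choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^k\sn{S}>1$. With $I_n$ the identity matrix, let
\begin{equation*}
 A=(1-\varepsilon)S+\tfrac{\varepsilon}{n}\one\one',\qquad
 B=(1-\varepsilon)I_n+\tfrac{\varepsilon}{n}\one\one'.
\end{equation*}
Both matrices are positive, so $\{A,B\}$ is convergent. For $1\le t\le k$, the product $AB^{t-1}$ has the form $(1-\varepsilon)^tS+\one c$ and is not a contraction. Hence $k^*=\infty$.

Now let $\sn{\cdot}$ be nonexpansive, and suppose that a product $S_1\cdots S_\ell$ from a convergent set is not a contraction. If it is not scrambling, two rows have disjoint supports at time~$\ell$, and hence at all earlier times. These supports form a $2$-track, so $\ell+1\le p_n$. If the product is scrambling, note that it is balanced by Lemma~\ref{lem:pattern}(b). Theorem~\ref{thm:balanced} and Lemma~\ref{lem:tracks}(a) again give $\ell+1\le p_n$. Thus $k^*\le p_n$.

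The reverse inequality is trivial for $n=2$, where $p_2=1$. For $n>2$ we recall Paz's example~\cite{Paz71}. List all pairs $\{X_t,Y_t\}$, $1\le t\le p_n$, in order of nondecreasing size. For $t<p_n$, let $A_t$ be a stochastic matrix whose $i$th row has support $X_{t+1}$ if $i\in X_t$, support $Y_{t+1}$ if $i\in Y_t$, and support $\bn$ otherwise. If two rows of a product ending in $A_t$ have disjoint supports, these supports are $X_{t+1}$ and~$Y_{t+1}$. They remain disjoint after a further factor $A_s$ only if one lies in $X_s$ and the other in~$Y_s$, which forces $s\ge t+1$. All products of $p_n$ factors are therefore scrambling, and the set of all $A_t$ is convergent. For each $t<p_n$, however, $A_1\cdots A_t$ is not scrambling. By Lemma~\ref{lem:pattern}(a) it is not a contraction, so $k^*\ge p_n$.
\done

\begin{remark}
The Euclidean seminorm
\begin{equation*}
 \sn{M}_2=\min_c\|M-\one c\|_2=\|(I_n-\tfrac1n\one\one')M\|_2
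\end{equation*}
(see~\cite{OLMA}) has $k^*=\infty$ for every $n\ge3$. Indeed, let the first two rows of $S$ be $e_1'$ and the others~$e_2'$. The matrix $(I_n-\frac1n\one\one')S$ maps $e_1-e_2$ to a vector of squared length $8-16/n>2$, so $\sn{S}_2>1$.
\end{remark}

The proof of Theorem~\ref{thm:balanced} uses a procedure that extracts tracks from a product. For nonempty $G\subset\bn$, define the \emph{core} of $G$ at time $t$ by
\begin{equation*}
 K_G(t)\dfb\bigcap_{i\in G}R_i(t).
\end{equation*}
Clearly $K_G(t)S_{t+1}\subset K_G(t+1)$, so a nonempty core stays nonempty. Consequently, if $\pi$ is a witness for $S_1\cdots S_\ell$, then for all $t\le\ell$,
\begin{equation}\label{eq:half}
 K_G(t)\ne\emptyset\quad\Longrightarrow\quad\pi(G)\le\tfrac12 .
\end{equation}

Let $\cG$ be a family of sets with nonempty cores at time~$u$. To \emph{merge $\cG$ from time~$u$} is to do the following for $t=u,\dots,\ell$ in turn: as long as two members of the current family have intersecting cores at time~$t$, replace them by their union. Let $\cG(t)$ be the family at the end of step~$t$, and let $\mu(t)=\#\cG(t)$.

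\begin{lemma}\label{lem:merge}
The members of $\cG(t)$ have nonempty, pairwise disjoint cores at time~$t$. The function $\mu$ is nonincreasing, and for each $m\ge2$ there are at most $b_m$ times with $\mu(t)=m$.
\end{lemma}

\begin{proof}
The first claim holds because $K_{G\cup H}=K_G\cap K_H$. Each replacement decreases the number of members. The times with $\mu(t)=m$ thus form an interval on which $\cG(t)$ is constant, and on this interval its cores form an $m$-track.
\end{proof}

\textit{Proof of Theorem~\ref{thm:balanced}:}
Let $\pi$ be a witness for $S_1\cdots S_\ell$ whose support $I$ is as small as possible. Two facts about $I$ are needed. First,
\begin{equation}\label{eq:incomparable}
 R_j(t)\not\subset R_i(t)\quad\text{for distinct }i,j\in I\text{ and all }t.
\end{equation}
Otherwise $R_j(\ell)\subset R_i(\ell)$, and moving the weight of $i$ onto $j$ would give a witness with smaller support. Second,
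\begin{equation}\label{eq:light}
 \pi_i<\tfrac12,\qquad i\in I.
\end{equation}
Indeed, $\#I\ge2$ by~\eqref{eq:half}. Since the product is scrambling, \eqref{eq:half} also gives $\pi_i+\pi_j\le\frac12$ for distinct $i,j\in I$.

Merge the family of singletons of $I$ from time~$0$. The families $\cG(t)$ are successively coarser partitions of~$I$, and $\mu(t)\ge2$ by~\eqref{eq:half}. By Lemma~\ref{lem:merge}, at most $\sum_{m\ge4}b_m$ times have $\mu(t)\ge4$. The remaining times, if there are any, form an interval $[u,\ell]$. It suffices to exhibit on this interval two tracks as in Lemma~\ref{lem:pairs}(b).

If $\mu(\ell)=3$, the partition is constant on $[u,\ell]$, say $\{F,G,H\}$. The tracks $\{K_F,K_G\}$ and $\{K_F,K_G\cup K_H\}$ have the required property.

If $\mu(\ell)=2$, both members of $\cG(\ell)$ have weight exactly~$\frac12$ by~\eqref{eq:half}. The partition $\cG(u)$ refines $\cG(\ell)$ and has at most three members. Hence some $G\in\cG(\ell)$ already belongs to $\cG(u)$, and $K_G(t)\neq\emptyset$ throughout $[u,\ell]$. By~\eqref{eq:light}, the other member of $\cG(\ell)$ contains two distinct indices~$i,j$. Both $G\cup\{i\}$ and $G\cup\{j\}$ have weight greater than~$\frac12$, so by~\eqref{eq:half} the core $K_G(t)$ meets neither $R_i(t)$ nor~$R_j(t)$. Thus
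\begin{equation*}
 \{K_G,R_i\}\quad\text{and}\quad\{K_G,R_i\cup R_j\}
\end{equation*}
are $2$-tracks on $[u,\ell]$. By~\eqref{eq:incomparable}, the first always has strictly smaller size than the second.
\done

\subsection{Products with a positive column}

Merging can also be started at a time when the product is already scrambling. This bounds how much longer it can remain balanced, or without a positive column. The counting step is a weighted version of a standard argument for covering designs.

\begin{lemma}\label{lem:late}
Let $S_1,\dots,S_\ell$ belong to a convergent set, and suppose that $S_1\cdots S_u$ is scrambling for some $u\le\ell$.

(a) If $S_1\cdots S_\ell$ has no positive column, then $\ell-u+1\le\sum_{m\ge3}b_m$.

(b) If $S_1\cdots S_\ell$ is balanced, then $\ell-u+1\le\sum_{m\ge6}b_m$.
\end{lemma}

\begin{proof}
All two-element subsets of $\bn$ have nonempty cores at time~$u$. Merge this family from time~$u$. For each $t\ge u$ and each~$i$, the members of $\cG(t)$ which contain $i$ cover~$\bn$. Under either hypothesis no member equals~$\bn$, so each $i$ lies in at least two members. If there were only two members, both would equal~$\bn$. Thus $\mu(t)\ge3$, and (a) follows from Lemma~\ref{lem:merge}.

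For (b), let $\pi$ be a witness. If an index $i$ with $\pi_i>0$ lay in only two members $G,H$, then~\eqref{eq:half} would give $1=\pi(G\cup H)\le1-\pi_i$. So each such index lies in at least three members, and
\begin{equation*}
 \tfrac12\mu(t)\ge\sum_{G\in\cG(t)}\pi(G)\ge3 .
\end{equation*}
Hence $\mu(t)\ge6$, and Lemma~\ref{lem:merge} applies again.
\end{proof}

\begin{theorem}\label{thm:column}
Let $n\ge70$. Every product of $p_n$ matrices from a convergent set of $n\times n$ stochastic matrices has a positive column. No smaller length has this property.
\end{theorem}

\begin{proof}
The second statement follows from Paz's example. For the first, suppose that $S_1\cdots S_\ell$ has no positive column. We show that $\ell+1\le p_n$. As before, this holds if the product is not scrambling, so assume that it is.

Merge the singletons of $\bn$ from time~$0$. Then $\mu(t)\ge2$ for all~$t$. Put $\beta=\sum_{m\ge3}b_m$. By Lemma~\ref{lem:merge}, at most $\beta$ times have $\mu(t)\ge3$. By Lemma~\ref{lem:late}(a), there are at most $\beta$ times at which $S_1\cdots S_t$ is scrambling. The remaining times, if any, form an interval $[u,v]$, and $\cG(t)$ is a fixed partition $\{G,H\}$ for all $t\in[u,\ell]$.

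Choose $i,j$ with $R_i(v)\cap R_j(v)=\emptyset$. They lie in different members, say $i\in G$ and $j\in H$. On $[u,v]$ we have the tracks $\{K_G,K_H\}$ and $\{R_i,R_j\}$, with $K_G\subset R_i$ and $K_H\subset R_j$. If both inclusions were equalities at some time, it would follow that $R_i(\ell)\subset K_G(\ell)$ and $R_j(\ell)\subset K_H(\ell)$. This is impossible, since these cores are disjoint and the product is scrambling. Lemma~\ref{lem:pairs}(b) therefore applies on $[u,v]$, and by Lemma~\ref{lem:tracks}(b), $\ell+1\le2\beta+p_n-W_n\le p_n$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The delay after scrambling}

This section compares seminorms on a single compact convergent set~$\cC$. Let $\kcol(\cC)$ be the least $k$ such that all products of $k$ members of $\cC$ have a positive column. A matrix with a positive column is not balanced, so Lemma~\ref{lem:pattern} gives
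\begin{equation*}
 k(\cC,\coe)\le k(\cC,\sn{\cdot})\le k(\cC,\met{\cdot})\le\kcol(\cC)
\end{equation*}
for every nonexpansive seminorm. The next result determines how far the last two quantities can be from the first.

\begin{theorem}\label{thm:delay}
As $n\to\infty$,
\begin{align*}
 \max_{\cC}\big(k(\cC,\met{\cdot})-k(\cC,\coe)\big)&=\Theta\big((7/5^{5/7})^n/n\big),\\
 \max_{\cC}\big(\kcol(\cC)-k(\cC,\coe)\big)&=\Theta\big((2\sqrt2)^n/n\big),
\end{align*}
where the maxima are over all compact convergent sets of $n\times n$ stochastic matrices. Both orders are attained by finite sets.
\end{theorem}

The construction runs through one long track twice, once before the product becomes scrambling and once afterwards. The track comes from the following lemma. For a tuple $Y=(Y_1,\dots,Y_m)$ of sets and $I\subset\{1,\dots,m\}$, write $Y_I=\bigcup_{i\in I}Y_i$.

\begin{lemma}\label{lem:packing}
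Fix $m\ge3$. For large $\nu$, let $d=\lfloor\nu/(m+1)\rfloor$. There is a family of $\Omega(\gamma_m^\nu/\nu)$ tuples $(Y_1,\dots,Y_m)$ of pairwise disjoint $d$-element subsets of a $\nu$-element set such that, for all disjoint nonempty $I,J\subset\{1,\dots,m\}$, the map $Y\mapsto(Y_I,Y_J)$ is injective on the family.
\end{lemma}

\begin{proof}
Let $a=\#I$ and $b=\#J$. On the set of all such tuples, the map $Y\mapsto(Y_I,Y_J)$ takes
\begin{equation*}
 M_{I,J}=\frac{\nu!}{(ad)!\,(bd)!\,(\nu-ad-bd)!}
\end{equation*}
values, each equally often. By Stirling's formula, $M_{I,J}=\Theta(e^{\nu\eta}/\nu)$, where $\eta$ is the entropy of the distribution $(a,b,m+1-a-b)/(m+1)$. All three numerators are at least one. By concavity, $\eta$ is at least the entropy of $(1,1,m-1)/(m+1)$, which is $\ln\gamma_m$.

Take a maximal family with the required property, and let $f$ be its cardinality. Every tuple agrees with some member of the family under one of the maps. Hence $f\sum_{I,J}M_{I,J}^{-1}\ge1$, and the sum has fewer than $3^m$ terms.
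\end{proof}

\textit{Proof of Theorem~\ref{thm:delay}:}
For the first upper bound, let $u=k(\cC,\coe)$ and $\ell=k(\cC,\met{\cdot})-1$, and assume $\ell\ge u$. Some product of $\ell$ members of $\cC$ is not a contraction, and so is balanced. Lemmas~\ref{lem:late}(b) and~\ref{lem:tracks}(c) give $\ell-u+1=O(\gamma_6^n/n)$. The second upper bound follows in the same way from Lemma~\ref{lem:late}(a).

For the lower bounds, let $r\in\{3,4\}$ and $m=\binom r2\in\{3,6\}$. Set aside $m(m-1)$ elements $z_{a,i}$ of~$\bn$, where $1\le a\le m-1$ and $1\le i\le m$. On the other elements, Lemma~\ref{lem:packing} gives tuples $Y^1,\dots,Y^f$ with $f=\Omega(\gamma_m^n/n)$. Let $T=(m-1)f$, and split $\{1,\dots,T\}$ into $m-1$ consecutive \emph{segments} of length~$f$. If $t$ is element number $b$ of segment~$a$, put
\begin{equation*}
 X_i(t)=Y^b_i\cup\{z_{a,i}\},\qquad 1\le i\le m .
\end{equation*}
For $1\le t<T$, let $A_t$ be a stochastic matrix whose rows indexed by $X_i(t)$ have support $X_i(t+1)$, for each~$i$, and whose other rows have support~$\bn$.

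Number the two-element subsets of $\{1,\dots,r\}$ from $1$ to~$m$, and let $E_i$ be the set of numbers of those which contain~$i$. Let $D$ be a stochastic matrix whose rows indexed by $X_i(T)$ have support $X_{E_i}(1)$, for $1\le i\le r$, and whose other rows have support~$\bn$. Any two of the sets $E_i$ intersect, so $D$ is scrambling. Put $\cC=\{A_1,\dots,A_{T-1},D\}$.

We first bound the length of a non-scrambling product from~$\cC$. It cannot contain~$D$, so write it as $A_{t_1}\cdots A_{t_\ell}$, and fix two of its rows with disjoint supports. The supports of these rows are disjoint in every prefix, so neither ever equals~$\bn$. After $s$ factors they are therefore $X_{I_s}(t_s+1)$ and $X_{J_s}(t_s+1)$, for some disjoint nonempty $I_s,J_s$, and for $s<\ell$,
\begin{align*}
 X_{I_s}(t_s+1)&\subset X_{I_{s+1}}(t_{s+1}),\\
 X_{J_s}(t_s+1)&\subset X_{J_{s+1}}(t_{s+1}).
\end{align*}
The elements $z_{a,i}$ show that $t_s+1$ and $t_{s+1}$ lie in the same segment, and that $I_s\subset I_{s+1}$ and $J_s\subset J_{s+1}$.

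If $I_s=I_{s+1}$ and $J_s=J_{s+1}$, the two displayed inclusions are equalities by cardinality, and the injectivity in Lemma~\ref{lem:packing} gives $t_{s+1}=t_s+1$. Otherwise $\#I_s+\#J_s$ increases. This happens for at most $m-2$ values of~$s$, and for these $t_{s+1}\ge t_s+1-(f-1)$. Hence
\begin{equation*}
 T-2\ge t_\ell-t_1\ge\ell-1-(m-2)(f-1),
\end{equation*}
so $\ell<T+(m-2)f=2T-f$. It follows that $\cC$ is convergent and
\begin{equation}\label{eq:scr}
 k(\cC,\coe)\le2T-f .
\end{equation}

Now let $\Pi=A_1\cdots A_{T-1}$ and choose $\alpha_i\in X_i(1)$ for $1\le i\le r$. The product $\Pi D\Pi$ has $2T-1$ factors, and its row $\alpha_i$ has support $X_{E_i}(T)$. No three of these $r$ supports have a common element. Since nonempty cores stay nonempty, the same is true in every prefix of the product.

If $r=3$, no prefix has a positive column, so $\kcol(\cC)\ge2T$. If $r=4$, the uniform distribution on $\alpha_1,\dots,\alpha_4$ is a witness for every prefix, so $k(\cC,\met{\cdot})\ge2T$ by Lemma~\ref{lem:pattern}(c). In each case, \eqref{eq:scr} shows that the difference is at least $f=\Omega(\gamma_m^n/n)$.
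\done

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS}

The finite contraction length of~\cite{OM} can be made independent of the convergent set exactly when the seminorm is nonexpansive. The optimal length is then Paz's number~$p_n$, in every dimension $n\ge2$ and whichever nonexpansive seminorm is used. On a particular set, two such seminorms can nevertheless require lengths that differ by an exponential amount, whose order was determined.

Two questions remain. The positive column bound $p_n$ was proved only for $n\ge70$. This threshold comes from Lemma~\ref{lem:tracks}(b), and we do not know whether the conclusion fails in any smaller dimension. Also, the sets which attain~$p_n$ and those in Theorem~\ref{thm:delay} have exponentially many members. It would be of interest to find the corresponding lengths for sets with a fixed number of matrices.

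%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:tracks}(a) and (b)}

We first show that
\begin{equation}\label{eq:holder}
 b_m\le2^{-(m-1)/(m+1)}\gamma_m^n,\qquad m\ge3 .
\end{equation}
Consider an $m$-track of duration~$T$, and put $q=m-1$ and $x_i(t)=\#X_i(t)$. For $\alpha,\beta>0$, the sum of $\alpha^{\#X}\beta^{\#Y}$ over all disjoint $X,Y\subset\bn$ is $(1+\alpha+\beta)^n$. Apply Lemma~\ref{lem:pairs}(a) to the tracks $\{X_i,X_j\}$, $i\neq j$, and $\{X_1\cup\dots\cup X_q,X_m\}$. This gives
\begin{align*}
 \sum_tq^{-x_i(t)-x_j(t)}&\le\tfrac12(1+2/q)^n,\\
 \sum_tq^{x_1(t)+\dots+x_q(t)}&\le(q+2)^n,
\end{align*}
where the factor $\frac12$ appears because pairs are unordered. Take the first sum for the $q$ choices $(i,j)=(1,2),\dots,(q-1,q),(q,1)$, and take the second sum twice. At each time the product of the $q+2$ summands is one. H\"older's inequality yields
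\begin{equation*}
 T^{q+2}\le2^{-q}(1+2/q)^{qn}(q+2)^{2n},
\end{equation*}
which is~\eqref{eq:holder}.

Next, choose $s$ with $N_s=W_n$. Counting the pairs of sizes $s+1$ and $s$ in dimension $n+1$ gives
\begin{align*}
 (s+1)W_{n+1}&\ge2(n+1)W_n,\\
 (n+1-s)W_{n+1}&\ge(n+1)W_n .
\end{align*}
Adding these,
\begin{equation}\label{eq:growth}
 (n+2)W_{n+1}\ge3(n+1)W_n .
\end{equation}

Let $n\ge16$. By~\eqref{eq:holder} for $4\le m\le7$, and since $b_m\le b_7$ for $m\ge7$, the sum $\sum_{m\ge4}b_m$ is at most
\begin{align*}
 F_n\dfb{}&0.66(2.587)^n+0.63(2.382)^n\\
 &+0.61(2.218)^n+0.6(n-6)(2.087)^n .
\end{align*}
We have
\begin{equation*}
 F_{16}<4.4\cdot10^6<4468464=\tbinom{16}{11}(2^{10}-1)\le W_{16}.
\end{equation*}
Moreover $F_{n+1}\le2.587F_n$, while $W_{n+1}\ge2.8W_n$ by~\eqref{eq:growth}. This proves (a) for $n\ge16$.

For (b), the bound on $W_{16}$ and~\eqref{eq:growth} give $(n+1)3^{-n}W_n\ge1.76$ for $n\ge16$. On the other hand, $2(n+1)3^{-n}(b_3+F_n)$ is at most
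\begin{equation*}
 (n+1)\big(\sqrt2\,(8/9)^{n/2}+0.21(0.863)^{n-16}\big).
\end{equation*}
This expression is less than $1.64$ at $n=70$ and decreases from there on, which proves~(b).

It remains to prove (a) for $n\le15$. An $n$-track at two consecutive times would force a factor to be a permutation matrix, which a convergent set cannot contain. So $b_n\le1$, and this settles $n\le4$.

For $5\le n\le15$ we count more closely. Let $N_{\le h}=\sum_{s\le h}N_s$, and put
\begin{align*}
 Q_h&=\frac12\sum_{\substack{a,b>h\\ a+b\le n}}\binom na\binom{n-a}b,\\
 V_s&=\sum_{s\le a\le n}\binom na(2^{n-a}-1).
\end{align*}
Here $Q_h$ counts the pairs whose two sets both have more than $h$ elements, and $V_s$ counts the ordered pairs whose first set has at least $s$ elements. For every~$h$ and $j\ge1$,
\begin{equation}\label{eq:small}
 b_4\le2N_{\le h}+Q_h,\qquad b_{2j+1}\le jN_{\le h}+V_{j(h+1)} .
\end{equation}
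Indeed, by Lemma~\ref{lem:pairs}(a), each of the tracks $\{X_1,X_2\}$, $\{X_3,X_4\},\dots$ has size at most $h$ at no more than $N_{\le h}$ times. At the remaining times, the track $\{X_1\cup X_2,X_3\cup X_4\}$ visits distinct pairs counted by~$Q_h$ in the first case. In the second case, the track $\{X_1\cup\dots\cup X_{2j},X_{2j+1}\}$ visits distinct pairs counted by~$V_{j(h+1)}$.

Table~\ref{tab:small} lists the bounds~\eqref{eq:small} for $b_4$, $b_5$ and~$b_7$. The column ``Sum'' is the resulting bound on $\sum_{m\ge4}b_m$. It uses $b_n\le1$ for the last term, and otherwise $b_6\le b_5$ and $b_m\le b_7$ for $m\ge7$. In every row it is less than~$W_n$.
\done

\begin{table}[t]
\caption{The bounds~\eqref{eq:small}, with the value of $h$ in parentheses}
\label{tab:small}
\centering
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{r|rrr|rr}
$n$ & $b_4$ & $b_5$ & $b_7$ & Sum & $W_n$\\
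\hline
5 & 20 (2) & -- & -- & 21 & 35\\
6 & 40 (2) & 30 (2) & -- & 71 & 105\\
7 & 147 (2) & 49 (2) & -- & 246 & 315\\
8 & 427 (3) & 148 (2) & 84 (2) & 808 & 868\\
9 & 1017 (3) & 585 (3) & 108 (2) & 2404 & 2604\\
10 & 3876 (4) & 955 (3) & 145 (2) & 6222 & 7560\\
11 & 7568 (4) & 2431 (3) & 341 (2) & 13795 & 20955\\
12 & 23496 (4) & 8592 (4) & 1948 (2) & 50421 & 62865\\
13 & 58214 (5) & 14131 (4) & 2821 (3) & 103403 & 182325\\
14 & 147225 (5) & 34230 (4) & 3836 (3) & 242538 & 511511\\
15 & 454625 (6) & 115655 (5) & 7925 (3) & 749336 & 1534533
\end{tabular}
\end{table}

\subsection{Proof of Lemma~\ref{lem:tracks}(c)}

By~\eqref{eq:holder}, $\sum_{j>m}b_j\le n\gamma_{m+1}^n$. Since $\gamma_4<\gamma_3$ and $\gamma_7<\gamma_6$, it suffices to show that $b_m=O(\gamma_m^n/n)$.

Let $q=m-1$. By Stirling's formula, all point probabilities of the trinomial distribution with $n$ trials and parameters $(1,1,q)/(q+2)$ are $O(1/n)$. So there is a constant $C$ such that, whenever $a+b+c=n$,
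\begin{equation}\label{eq:trinomial}
 \frac{n!}{a!\,b!\,c!}\le\frac Cn(q+2)^nq^{-c}=\frac{C\gamma_m^n}{n}\,q^{\,qn/(q+2)-c}.
\end{equation}

Consider the times at which the sets of an $m$-track have prescribed cardinalities $x_1,\dots,x_m$, and put $\xi_i=x_i-n/(m+1)$. Apply Lemma~\ref{lem:pairs}(a) and~\eqref{eq:trinomial} to the track $\{X_i,X_j\}$ with $c=n-x_i-x_j$, and to the track $\{\bigcup_{j\ne i}X_j,X_i\}$ with $c=\sum_{j\ne i}x_j$. The number of these times is then at most $Cq^{\psi(\xi)}\gamma_m^n/n$, where
\begin{equation*}
 \psi(\xi)=\min\Big\{\min_{i\ne j}(\xi_i+\xi_j),\ \min_i\Big(-\sum_{j\ne i}\xi_j\Big)\Big\}.
\end{equation*}

Suppose that $\psi(\xi)\ge0$ for some $\xi\in\R^m$. Within any $m-1$ coordinates, all sums of two coordinates are nonnegative while the total is nonpositive, so all these sums vanish. As $m\ge3$, this forces $\xi=0$. Since $\psi$ is continuous and positively homogeneous, there is a $\delta>0$ with $\psi(\xi)\le-\delta\|\xi\|_1$ on~$\R^m$. The sum of $q^{\psi(\xi)}$ over a translate of $\mathbb Z^m$ is therefore bounded independently of the translate. Summing over all $x_1,\dots,x_m$ gives $b_m=O(\gamma_m^n/n)$.
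\done

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
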